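# Minimax rates in a convolution regression model with a self-similar kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a compactly supported function and its derivatives in a convolution regression model with random design. The kernel is compactly supported and, up to an ordinary smooth factor, solves a refinement equation with an integer dilation. Cantor measures and Daubechies scaling functions are examples. The design density is known and is bounded above and below on an interval carrying the regression function. Under the mean integrated squared error over Besov balls $B^s_{p,r}$ with $2\le p<\infty$, we determine the minimax risk up to a power of $\ln n$ for every such kernel, and we characterize the kernels for which it decays polynomially. When the real zeros of the refinement mask are rational, we obtain its exact order. In particular, the middle-half Cantor measure has degree of ill-posedness $3/4$, whereas the middle-third Cantor measure gives the rate $(\ln n)^{-s}\exp(-2s\sqrt{\ln 3\,\ln n})$.

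**AMS 2000 subject classifications:** 62G08, 62G20, 42C40.

**Keywords and phrases:** Nonparametric regression, Deconvolution, Minimax rates, Refinable functions, Cantor measure, Transfer operator.

## 1. Introduction

We observe $n$ i.i.d. pairs $(Y_1,X_1),\dots,(Y_n,X_n)$ such that
$$Y_v=(f\star g)(X_v)+\xi_v,\qquad v=1,\dots,n. \tag{1.1}$$
Here $f:[a,b]\to\mathbb R$ is unknown and is extended by zero, $g$ is a known kernel, and $X_1$ has density $h$. The noise $\xi_1$ is centered, has finite variance and is independent of $X_1$. The target is the derivative $f^{(m)}$, with $m\ge0$.

Chesneau and Kachour (2014) study (1.1) with Daubechies wavelets. They assume that the Fourier transform of $g$ is bounded below in modulus by a multiple of $(1+|x|)^{-\delta}$, and they give the rate $n^{-2s/(2s+2m+2\delta+1)}$ at smoothness $s$. The scaling functions of their own wavelet basis are not admissible as kernels, since their Fourier transforms have zeros. We ask what the rate is when $g$ is such a scaling function or, more generally, a self-similar kernel.

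Zeros have been studied mostly in density deconvolution. They can slow down the rate (Hall and Meister (2007)), but the classical rate survives under support or tail conditions on the target; see Delaigle and Meister (2011), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). In these results the zeros lie on finitely many arithmetic progressions and have bounded multiplicity, and the transform behaves like a power away from them. Meister (2007) obtains logarithmic rates for compactly supported targets under much weaker assumptions. In the periodic model, Johnstone and Raimondo (2004) relate the rate for the boxcar kernel to Diophantine approximation. The transform of a self-similar kernel usually has no single decay exponent, and its zeros can have unbounded multiplicity. To our knowledge, its minimax rate has not been determined outside the case of spline-type kernels.

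The first part of the paper treats an arbitrary refinement mask with integer dilation $q$. We take $g$ compactly supported, $h$ known and bounded above and below on an interval carrying $f\star g$, and Besov balls with $2\le p<\infty$. We determine the minimax risk under the mean integrated squared error (MISE) up to a power of $\ln n$. It decays polynomially if and only if the zeros of the mask do not return too closely and too often to the zero set under the map $u\mapsto qu \bmod 1$.

The second part treats masks whose real zeros are rational, and gives the risk up to constants. If no zero is periodic, the rate is a pure power of $n$, with an exponent given by a transfer operator. If some zero is periodic, the rate is slower than every power of $n$ and does not depend on $m$. For Cantor measures with ratio $1/q$, the parity of $q$ decides between the two cases.

Section 2 introduces the notation. The estimator and the results are in Section 3, and the proofs are in Section 4. Two auxiliary lemmas are proved in the Appendix.

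## 2. Preliminaries

We write $\mathcal F(u)(x)=\int u(t)e^{-2\pi ixt}dt$ and $\mathbb T=\mathbb R/\mathbb Z$. The distance from $u$ to the nearest integer is $\|u\|_{\mathbb T}$. The relation $\asymp$ means equality up to constant factors.

### 2.1. Wavelet basis and Besov balls

Let $\phi_{j,k},\psi_{j,k}$, $j\ge\tau$, be the wavelets on $[a,b]$ of Cohen *et al.* (1993). We take them of class $\mathcal C^1$, with $N$ vanishing moments. Let $\mathcal V_j$ be the span of the $\phi_{j,k}$. For $v\in\mathcal V_j$,
$$\|v\|_\infty\le C2^{j/2}\|v\|_2,\qquad \|v'\|_2\le C2^j\|v\|_2. \tag{2.1}$$

A function $u$ with coefficients $c_{\tau,k}$ and $d_{j,k}$ belongs to the Besov ball $B^s_{p,r}(M)$ if
$$\|c_{\tau,\cdot}\|_{\ell^p}+\big\|\big(2^{j(s+1/2-1/p)}\|d_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\big\|_{\ell^r}\le M.$$
For $p\ge2$, such a function lies within $C2^{-js}$ of $\mathcal V_j$ in $\mathbb L^2$. We also use the standard bound
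$$2^{j(1/2-1/p)}\|d_{j,\cdot}\|_{\ell^p}\le C\min\big(\|u\|_p,\,2^{-jN}\|u^{(N)}\|_p\big).$$
For $0<s<N$, it provides a constant $c>0$ such that, for all $T\ge1$,
$$\|u\|_p\le cT^{-s}\ \text{ and }\ \|u^{(N)}\|_p\le cT^{N-s}\quad\Longrightarrow\quad u\in B^s_{p,r}(M). \tag{2.2}$$

### 2.2. Masks

Fix an integer $q\ge2$. A *mask* is a trigonometric polynomial $H(x)=\sum_k\alpha_ke^{-2\pi ikx}$ with real coefficients and $H(0)=1$. We set
$$\Pi_J(x)=\prod_{k=1}^JH(x/q^k),\qquad \Pi(x)=\prod_{k=1}^\infty H(x/q^k).$$
Then $\Pi$ is the Fourier transform of a compactly supported distribution $\mu$ which solves the refinement equation $\mu=q\sum_k\alpha_k\,\mu(q\cdot-k)$; see Daubechies (1992). The function $\Pi_J$ has period $q^J$, and
$$\Pi_{K+J}(x)=\Pi_K(x)\Pi_J(x/q^K),\qquad \Pi(x)=\Pi_K(x)\Pi(x/q^K). \tag{2.3}$$

Let $Z\subset\mathbb T$ be the finite set of real zeros of $H$. Let $\nu(u)$ be the multiplicity of $u$, with $\nu=0$ outside $Z$. A *cycle* is a periodic orbit of $u\mapsto qu$ on $\mathbb T$, and its points are called *periodic*. These are the rationals whose denominator is coprime to $q$.

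Our rates are expressed through the quantities
$$w_J(\ell)=\exp\Big(\int_\ell^{\ell+1}\ln|\Pi_J(x)|\,dx\Big),\qquad V_J=\sum_{\ell=0}^{q^J-1}w_J(\ell)^{-2}.$$

## 3. Rates of convergence

### 3.1. Assumptions

- **(K1)** We have $\sup|f|\le C_1$ and $f^{(m)}\in\mathbb L^2([a,b])$ in the Sobolev sense. Moreover, $f^{(k)}(a)=f^{(k)}(b)=0$ for $0\le k<m$.
- **(K2)** The kernel $g$ is a real integrable function, or a finite signed measure, supported in a bounded interval $[a',b']$. There are a mask $H$ and constants $\delta\ge0$, $c_1>0$ such that
$$c_1|\Pi(x)|\le(1+|x|)^\delta|\mathcal F(g)(x)|\le c_1^{-1}|\Pi(x)|,\qquad x\in\mathbb R.$$
- **(K3)** The density $h$ is known, and $0<c_2\le h\le C_2$ on $I_*=[a+a',b+b']$.

The mask $H\equiv1$ gives the ordinary smooth case. In general, (K2) covers $g=g_0\star\mu$, where $\mu$ is a refinable function or measure and $g_0$ is a compactly supported ordinary smooth kernel or the Dirac mass. Chesneau and Kachour (2014) state the lower bound on $h$ on the whole line, where no density can satisfy it. We therefore impose it only on $I_*$.

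Throughout, we fix $p\in[2,\infty)$, $r\in[1,\infty]$, $s\in(0,N)$ and $M,C_1,\sigma>0$. Let $\mathcal H$ be the set of functions $f$ which satisfy (K1) and $f^{(m)}\in B^s_{p,r}(M)$. The minimax risk is
$$R_n=\inf_{\hat F}\ \sup\ \mathbb E\Big(\int_a^b\big(\hat F(x)-f^{(m)}(x)\big)^2dx\Big).$$
The supremum is over $f\in\mathcal H$ and all centered noise laws with variance at most $\sigma^2$. All our lower bounds already hold for Gaussian noise.

### 3.2. Linear wavelet estimator

Proposition 3.1 shows that, for compactly supported $f$, local geometric means of $|\mathcal F(g)|$ can replace its pointwise values. It is a quantitative relative of the division theorem of Ehrenpreis (1960).

**Proposition 3.1.** *Let $g$ be a nonzero, compactly supported finite signed measure. For $y\ge1$ and $\ell\in\mathbb Z$, set*
$$I_\ell=[\ell y,(\ell+1)y],\qquad \Gamma_\ell=\exp\Big(\frac1y\int_{I_\ell}\ln|\mathcal F(g)|\Big).$$
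*There is a constant $C$, depending only on $a$ and $b$, such that for all $f\in\mathbb L^2([a,b])$ and $\lambda\in\mathbb R$,*
$$|\mathcal F(f)(\lambda)|\le e^{Cy}\,\|f\star g\|_2\ \sup_{\ell}\ \Gamma_\ell^{-1}e^{-\sqrt{\operatorname{dist}(\lambda,I_\ell)}}.$$

Under (K2) the supremum is finite, by (4.7) below. The Riesz theorem then gives a function $u_\lambda\in\mathbb L^2(I_*)$ of minimal norm such that $\int u_\lambda\,(f\star g)=\mathcal F(f)(\lambda)$ for all $f\in\mathbb L^2([a,b])$. We extend $u_\lambda$ by zero.

For $\lambda\in(b-a)^{-1}\mathbb Z$, let $e_\lambda(t)=(b-a)^{-1/2}e^{2\pi i\lambda t}$ and
$$\hat\theta_\lambda=\frac{(2\pi i\lambda)^m}{n\sqrt{b-a}}\sum_{v=1}^n\frac{Y_v\,u_\lambda(X_v)}{h(X_v)}.$$
Given a large $T$, we define the linear wavelet estimator
$$\hat f^{(m)}_T=\operatorname*{argmin}_{v\in\mathcal V_j}\sum_{|\lambda|\le T}\big|\hat\theta_\lambda-\langle v,e_\lambda\rangle\big|^2. \tag{3.1}$$
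Here $j$ is the largest integer with $2^j\le\eta T$, and $\eta>0$ is a small constant depending only on the basis.

The use of $u_\lambda$ is the linear functional strategy, also followed by Belomestny and Goldenshluger (2021). Fitting wavelets to Fourier coefficients is the generalized sampling of Adcock *et al.* (2014).

### 3.3. When the mask is arbitrary

Let $J_n$ be the largest integer $J\ge0$ such that
$$q^{2(s+m+\delta)J}\,V_J\le n.$$
It tends to infinity and is $O(\ln n)$, by (4.8) below.

**Theorem 3.1.** *Suppose that (K2) and (K3) hold. There is a constant $C>0$ such that, for $n$ large enough,*
$$J_n^{-C}\,q^{-2sJ_n}\le R_n\le C\,q^{-2sJ_n}.$$
*The upper bound is attained by (3.1), with $T$ a suitable constant multiple of $q^{J_n}$.*

Theorem 3.2 shows that the risk always has an exponent. Whether this exponent vanishes is decided by the orbits of the finitely many zeros of $H$.

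**Theorem 3.2.** *Suppose that (K2) and (K3) hold. The limit $\gamma=2\delta+\lim_{J\to\infty}J^{-1}\log_qV_J$ exists in $[1,\infty]$, and*
$$\lim_{n\to\infty}\frac{\ln R_n}{\ln n}=-\frac{2s}{2s+2m+\gamma}.$$
*Moreover, $\gamma<\infty$ if and only if*
$$\sup_{J\ge1}\ \frac1J\sum_{j=0}^{J-1}\min\Big(J,\ \log_q\frac1{\operatorname{dist}(q^jz,Z)}\Big)<\infty\qquad\text{for every }z\in Z. \tag{3.2}$$

By comparison with the ordinary smooth case, we call $(\gamma-1)/2$ the degree of ill-posedness of $g$. It does not depend on $[a,b]$. Condition (3.2) resembles the slow recurrence conditions imposed on critical orbits in one-dimensional dynamics.

### 3.4. When the zeros of the mask are rational

Suppose that every point of $Z$ is rational, and set
$$\rho=\max_{\mathcal C\text{ cycle}}\ \frac1{\operatorname{Card}(\mathcal C)}\sum_{u\in\mathcal C}\nu(u). \tag{3.3}$$
Thus $\rho=0$ exactly when no zero is periodic. In that case, an orbit visits each zero at most once, and we define
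$$\beta(u)=\max\Big\{\sum_{j=0}^{k-1}\nu(q^jv)\ :\ k\ge0,\ v\in\mathbb T,\ q^kv=u\Big\}.$$
This function vanishes outside a finite set of rationals. We then put
$$Q(x)=\prod_{u\in\mathbb T}|\sin\pi(x-u)|^{2\beta(u)},\qquad G(x)=\frac{Q(qx)}{Q(x)|H(x)|^2}.$$
We shall see that $G$ extends to a real-analytic function. Let $\Lambda$ be the spectral radius, on $\mathcal C(\mathbb T)$, of the transfer operator
$$\mathcal Lu(x)=\sum_{k=0}^{q-1}G\Big(\frac{x+k}q\Big)\,u\Big(\frac{x+k}q\Big).$$

**Theorem 3.3.** *Suppose that (K2) and (K3) hold, and that every real zero of $H$ is rational.*

*(i) If $\rho=0$, then $\gamma=2\delta+\log_q\Lambda$ and*
$$R_n\asymp n^{-2s/(2s+2m+\gamma)}.$$

*(ii) If $\rho>0$, then*
$$R_n\asymp(\ln n)^{-s}\exp\Big(-2s\sqrt{\rho^{-1}\ln q\,\ln n}\Big).$$

*Both rates are attained by (3.1). In (ii), $T$ can be chosen without knowledge of $s$.*

Transfer operators built on $|H|^2$ are a classical tool for the regularity of refinable functions; see Cohen and Daubechies (1996). Here the relevant weight is $|H|^{-2}$, and the role of $Q$ is to remove its poles.

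We give three examples. In them, $g_0$ is a kernel which satisfies (K2) with $H\equiv1$ and exponent $\delta$.

- **Cantor measures.** Let $\mu_q$ be the law of $\sum_{k\ge1}\epsilon_kq^{-k}$, where the $\epsilon_k$ are independent fair bits, and let $g=g_0\star\mu_q$. Then $|H(x)|=|\cos\pi x|$ and $Z=\{1/2\}$. If $q$ is odd, $1/2$ is a fixed point, so $\rho=1$. If $q$ is even, then $Q(x)=\sin^2\pi x$ and $G(x)=4|\sum_{0\le k<q/2}e^{4\pi ikx}|^2$, so $\mathcal L1=2q^2$. Therefore
$$R_n\asymp\begin{cases}n^{-2s/(2s+2m+2\delta+2+\log_q2)},&q\text{ even},\\[2pt] (\ln n)^{-s}\exp\big(-2s\sqrt{\ln q\,\ln n}\big),&q\text{ odd}.\end{cases}$$
Up to a change of scale, which does not affect the rates, $\mu_3$ and $\mu_4$ are the middle-third and middle-half Cantor measures. Their degrees of ill-posedness are $\infty$ and $3/4$.

- **Daubechies scaling functions.** Here $q=2$, $\delta=0$ and $|H(x)|^2=\cos^{2k}(\pi x)P_k(\sin^2\pi x)$, where $P_k(y)=\sum_{j<k}\binom{k-1+j}{j}y^j$. Case (i) applies, with $G(x)=4^k/P_k(\sin^2\pi x)$. For $k=2$, take $u(x)=5+\cos2\pi x$ and $y=\cos^2\pi x$. Then
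$$\frac{\mathcal Lu}{16\,u}=\frac{10+y}{(4-y)(2+y)}\in[1.19,\,1.25].$$
Since $\mathcal L$ is a positive operator, this gives $4.25<\gamma<4.33$.

- **Biased Cantor measures.** Let $q$ be odd, and let the bits have mean $\alpha\in(0,1)$ with $\alpha\ne1/2$. Then $Z$ is empty and $\min|H|=|H(1/2)|=|1-2\alpha|$. Evaluation at $q^J/2$ shows that the best exponent in a bound $|\mathcal F(g)(x)|\ge c(1+|x|)^{-\delta'}$ is $\delta'=\delta-\log_q|1-2\alpha|$. Since $\Lambda\le\|\mathcal L1\|_\infty<q(1-2\alpha)^{-2}$, we have $\gamma<2\delta'+1$. So the rate given by the best pointwise lower bound is not minimax, even in the absence of zeros.

**Conclusion.** Under (K1)–(K3) and for $2\le p<\infty$, the minimax exponent is determined for every mask, and the exact order for every mask with rational zeros. For irrational zeros, the logarithmic gap in Theorem 3.1 remains. Non-integer dilations, the range $p<2$ and an unknown $h$ are not treated here.

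## 4. Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $f$, the levels or the frequencies.

**Proof of Proposition 3.1.** We may assume that $\Phi=\mathcal F(f)$ is not identically zero. Let $x_0$ maximize $|\Phi(x)|e^{-\sqrt{|x-\lambda|}}$ on $\mathbb R$. Then
$$|\Phi(\lambda)|\le|\Phi(x_0)|e^{-\sqrt{|x_0-\lambda|}},\qquad |\Phi(x_0+t)|\le|\Phi(x_0)|e^{\sqrt{|t|}}\quad(t\in\mathbb R).$$

Let $A=2\pi\max(|a|,|b|)$. The function $\Phi(x_0+z)\exp(iAz-\sqrt{-2iz})$ is bounded and analytic in the upper half-plane. On $\mathbb R$, its modulus is at most $|\Phi(x_0)|$. The Phragmén–Lindelöf principle, and the same argument in the lower half-plane, give
$$|\Phi(x_0+z)|\le|\Phi(x_0)|\,e^{A|z|+\sqrt{2|z|}},\qquad z\in\mathbb C.$$

Choose $\ell$ with $x_0\in I_\ell$. By Lemma A.1, the mean of $\ln|\Phi|$ on $I_\ell$ is at least $\ln|\Phi(x_0)|-Cy$. The Jensen inequality and the Parseval identity yield
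$$e^{-Cy}|\Phi(x_0)|\,\Gamma_\ell\le\Big(\frac1y\int_{I_\ell}|\Phi\,\mathcal F(g)|^2\Big)^{1/2}\le\|f\star g\|_2.$$
Since $|x_0-\lambda|\ge\operatorname{dist}(\lambda,I_\ell)$, the result follows. $\square$

The theorems rest on three lemmas.

**Lemma 4.1.** *Let $\nu:\mathbb T\to\mathbb N$ be supported on a finite set $Z$ of rationals with common denominator $B$, and let $\rho$ be given by (3.3). For $x\in\mathbb R$ and $1\le y\le q^J$, let $\mathcal N(y)$ be the sum of $\nu(z)$ over the pairs $(k,z)$ such that*
$$z\in Z,\qquad k\le J,\qquad q^k>2By,\qquad \|xq^{-k}-z\|_{\mathbb T}\le yq^{-k}.$$
*Then $\mathcal N(y)\le\rho\,(J-\log_qy)+C$.*

*Proof.* Let $(k',z')$ be such a pair with $k'$ maximal. Every pair $(k,z)$ satisfies
$$\|q^{k'-k}z'-z\|_{\mathbb T}\le2yq^{-k}<1/B,$$
so $z=q^{k'-k}z'$. Hence $\mathcal N(y)$ is at most the sum of $\nu(q^jz')$ over $0\le j<J-\log_qy$. The orbit of $z'$ has at most $B$ points and ends in a cycle, which gives the bound. $\square$

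**Lemma 4.2.** *Let $\Psi\not\equiv0$ be nonnegative, real-analytic and $1$-periodic. For $k\ge1$, let $d_k(x)$ be the minimum of $q^k$ and the distance from $x$ to the zeros of $\Psi(\cdot/q^k)$. If $d_k(x)>0$, then for all $t\in\mathbb R$,*
$$\ln\Psi\Big(\frac{x+t}{q^k}\Big)-\ln\Psi\Big(\frac x{q^k}\Big)\le C\ln\Big(1+\frac{|t|}{d_k(x)}\Big)\le C\sqrt{\frac{|t|}{d_k(x)}}. \tag{4.1}$$
*The integrals $\int_\ell^{\ell+1}d_k^{-1/2}$ are uniformly bounded, so that for $J\ge1$,*
$$D_J:=1+\max_{\ell\in\mathbb Z}\sum_{k=1}^J\int_\ell^{\ell+1}d_k(x)^{-1/2}dx\le CJ.$$
*If the zeros of $\Psi$ are rational and not periodic, then $D_J\le C$.*

*Proof.* Write $\Psi$ as a positive analytic function times finitely many factors $|\sin\pi(u-z)|$. Each of these functions is Lipschitz, and its value at $u=x/q^k$ is at least $c\,d_k(x)/q^k$. This gives (4.1).

The zeros of $\Psi(\cdot/q^k)$ are separated uniformly in $k$, and $d_k$ is $1$-Lipschitz. Hence
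$$\int_\ell^{\ell+1}d_k^{-1/2}\le C(1+d_k(\ell))^{-1/2}.$$
In the last case of the lemma, Lemma 4.1 applies with $\rho=0$. For $y\ge1$, it shows that at most $C+\log_qy$ indices $k\le J$ satisfy $d_k(\ell)\le y$. So $\sum_k(1+d_k(\ell))^{-1/2}$ is dominated by a geometric series. $\square$

From now on, $d_k$ and $D_J$ refer to $\Psi=|H|^2$.

**Lemma 4.3.** *Let $J\ge1$ and $\ell\in\mathbb Z$. Uniformly in $\ell$ and in $x\in[\ell,\ell+1]$,*
$$-\ln w_J(\ell)=\sum_{k=1}^J\sum_{z\in Z}\nu(z)\ln\frac1{\max(\|xq^{-k}-z\|_{\mathbb T},\,q^{-k})}+O(J). \tag{4.2}$$
*For all $t\in\mathbb R$,*
$$|\Pi_J(\ell+t)|\le w_J(\ell)\min\Big((2+|t|)^{CJ},\ e^{CD_J\sqrt{1+|t|}}\Big). \tag{4.3}$$
*Finally, there are an integer $\kappa_J$ with $1\le\kappa_J\le C\ln(2D_J)$ and points $x_\ell\in(\ell,\ell+1)$ such that*
$$|\Pi_{J+\kappa_J}(q^{\kappa_J}x_\ell+t)|\le e^{C\kappa_J}\,w_J(\ell)\,e^{\sqrt{|t|}},\qquad t\in\mathbb R. \tag{4.4}$$

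*Proof.* We have $\ln|H(u)|=\sum_z\nu(z)\ln\|u-z\|_{\mathbb T}+O(1)$. On an interval of length $\varepsilon\le1$ which contains $u$, the mean of $\ln\|\cdot-z\|_{\mathbb T}$ is $\ln\max(\|u-z\|_{\mathbb T},\varepsilon)+O(1)$. This proves (4.2).

For (4.3), apply (4.1) between $x\in[\ell,\ell+1]$ and $\ell+t$, sum over $k$, and integrate in $x$. The square root bound gives the second estimate. The first one follows from
$$\ln\big(1+(1+|t|)/d_k\big)\le\ln(1+|t|)+d_k^{-1/2}.$$

For (4.4), let $\Sigma=\sum_{k\le J}d_k^{-1/2}$. The mean of $\ln|\Pi_J|+\Sigma/D_J$ on $[\ell,\ell+1]$ is at most $\ln w_J(\ell)+1$. Choose an interior point $x_\ell$, not a zero of $\Pi_J$, at which this function does not exceed its mean. By (4.1), we have $|\Pi_J(x_\ell+t)|\le e\,w_J(\ell)$ when $\sqrt{|t|}\le c/D_J$. For the other values of $t$, we have $\sqrt{2+|t|}\le CD_J\sqrt{|t|}$ and we use (4.3). In both cases,
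$$|\Pi_J(x_\ell+t)|\le w_J(\ell)\exp\big(1+CD_J^2\sqrt{|t|}\big).$$
Let $\kappa_J$ be the least positive integer $\kappa$ with $CD_J^2q^{-\kappa/2}\le1$. Then (4.4) follows from (2.3) and $|\Pi_\kappa|\le\|H\|_\infty^\kappa$. $\square$

**Proof of Theorem 3.1.**

*Upper bound.* Let $F=f^{(m)}$. By (K1), integration by parts and (K3),
$$\mathbb E(\hat\theta_\lambda)=\langle F,e_\lambda\rangle,\qquad \mathbb V(\hat\theta_\lambda)\le Cn^{-1}|\lambda|^{2m}\|u_\lambda\|_2^2.$$
Let $S$ be the orthogonal projection onto the span of the $e_\lambda$ with $|\lambda|\le T$. For $v\in\mathcal V_j$, one integration by parts and (2.1) give
$$\|v-Sv\|_2^2\le C\big(T^{-1}\|v\|_\infty^2+T^{-2}\|v'\|_2^2\big)\le C(\eta+\eta^2)\|v\|_2^2.$$
For $\eta$ small enough, we thus have $\|v\|_2\le2\|Sv\|_2$ on $\mathcal V_j$.

Let $v_0$ be the projection of $F$ onto $\mathcal V_j$, and let $\tilde F=\sum_{|\lambda|\le T}\hat\theta_\lambda e_\lambda$. By (3.1),
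$$\|\hat f_T^{(m)}-v_0\|_2\le4\|Sv_0-\tilde F\|_2\le4\|v_0-F\|_2+4\|SF-\tilde F\|_2.$$
Consequently,
$$\mathbb E\|\hat f_T^{(m)}-F\|_2^2\le CT^{-2s}+C\frac{T^{2m}}n\sum_{|\lambda|\le T}\|u_\lambda\|_2^2. \tag{4.5}$$

We apply Proposition 3.1 with $y=q^\kappa$, where $\kappa\ge0$ is an integer. Since $g$ is real, $\Gamma_{-\ell-1}=\Gamma_\ell$, so it suffices to consider $\ell\ge0$. Fix $k_0$ such that $|\Pi|\ge1/2$ on $[0,q^{-k_0}]$. We have
$$\Pi(q^\kappa x)=\Pi_J(x)\,\Pi(x/q^J)\prod_{k=0}^{\kappa-1}H(q^kx),$$
and each $\ln|H(q^k\cdot)|$ has the same finite mean on every interval $[\ell,\ell+1]$. By (K2),
$$\Gamma_\ell\ge e^{-C(1+\kappa)}(1+\ell)^{-\delta}w_J(\ell),\qquad J\ge k_0,\quad 0\le\ell<q^{J-k_0}. \tag{4.6}$$

This has two consequences. First, $w_J(\ell)\ge e^{-CJ^2}$ by (4.2). Taking the least admissible $J$ in (4.6), we get
$$\Gamma_\ell\ge\exp\big(-C(1+\kappa)-C\ln^2(2+\ell)\big),\qquad\ell\ge0. \tag{4.7}$$
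Second, $\mathcal F(g)$ is bounded, so (4.6) with $\kappa=0$ gives
$$q^{2\delta J}V_J\ge c\,q^J. \tag{4.8}$$

Now take $J$ large and $T=q^{J+\kappa-k_0}/2$. The sum $\sum_{|\lambda|\le T}e^{-2\sqrt{\operatorname{dist}(\lambda,I_\ell)}}$ is at most $Cy$ for every $\ell$. When $\ell\ge q^{J-k_0}$, all the distances are at least $\ell/2$, and the sum is at most $Cye^{-\sqrt{\ell/2}}$. We bound the squared supremum in Proposition 3.1 by the sum of the squares, and we use (4.6)–(4.8). This gives
$$\sum_{|\lambda|\le T}\|u_\lambda\|_2^2\le e^{Cq^\kappa}q^{2\delta J}V_J.$$
By (4.5),
$$\mathbb E\|\hat f_T^{(m)}-F\|_2^2\le Cq^{-2s(J+\kappa)}+n^{-1}e^{Cq^\kappa}q^{2(m+\delta)J}V_J. \tag{4.9}$$
The choice $\kappa=0$, $J=J_n$ proves the upper bound.

*Lower bound.* Fix a smooth probability density $\chi$, compactly supported in $(a,b)$, such that $|\mathcal F(\chi)(t)|\le Ce^{-2\sqrt{|t|}}$. An infinite convolution of uniform densities with widths proportional to $k^{-3/2}$ has this property.

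Since $\mathcal F(g)$ is bounded, (K2) gives $|\Pi(x)|\le C(1+|x|)^\delta$. If $T=q^K\le\lambda$ and $x=\lambda+t$, then $(1+|x|/T)/(1+|x|)\le2(1+|t|)/T$. By (K2) and (2.3),
$$|\mathcal F(g)(\lambda+t)|\le CT^{-\delta}(1+|t|)^\delta\,|\Pi_K(\lambda+t)|. \tag{4.10}$$

Take $K=J+\kappa_J$ and $\lambda_\ell=q^{\kappa_J}x_\ell$ for $q^J\le\ell<2q^J$. These points lie in $[T,2T]$, and $\lambda_{\ell+2}-\lambda_\ell\ge1$. By (4.4) and (4.10),
$$\|\mathcal F(\chi)\,\mathcal F(g)(\lambda_\ell+\cdot)\|_2\le e^{C\kappa_J}T^{-\delta}w_J(\ell).$$
Since $w_J$ has period $q^J$, Lemma A.2 yields, for large $J$,
$$R_n\ge e^{-C\kappa_J}\min\big(q^{-2sJ},\ n^{-1}q^{2(m+\delta)J}V_J\big).$$
For $J=J_n+1$, the minimum is the first term. Hence
$$R_n\ge(2D_{J_n+1})^{-C}q^{-2sJ_n}. \tag{4.11}$$
The bound $D_J\le CJ$ completes the proof. $\square$

**Proof of Theorem 3.2.**

*Existence of $\gamma$.* For $0\le\ell<q^J$, let $\ell^*=\lfloor q^{\kappa_J}x_\ell\rfloor$. These integers are distinct and lie in $[0,q^{J+\kappa_J})$. By (4.4), we have $|\Pi_{J+\kappa_J}|\le e^{C\kappa_J}w_J(\ell)$ on $[\ell^*,\ell^*+1]$. For $0\le\ell'<q^K$, (2.3) then gives
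$$w_{K+J+\kappa_J}(q^K\ell^*+\ell')\le e^{C\kappa_J}w_J(\ell)\,w_K(\ell').$$
Thus $V_{K+J+\kappa_J}\ge e^{-C\kappa_J}V_JV_K$ for all $K\ge0$. Iterating with $J$ fixed, we obtain
$$\liminf_{K\to\infty}\frac{\ln V_K}K\ge\frac{\ln V_J-C\kappa_J}{J+\kappa_J}. \tag{4.12}$$
Since $\kappa_J=O(\ln J)$, the limit defining $\gamma$ exists, and $\gamma\ge1$ by (4.8). It follows that $J_n\ln q/\ln n\to1/(2s+2m+\gamma)$. Theorem 3.1 now gives the exponent of $R_n$.

*The criterion.* If $Z$ is empty, then $\gamma<\infty$ by (4.2). Otherwise, set
$$t(u)=\log_q\frac1{\operatorname{dist}(u,Z)},\qquad S_J(u)=\sum_{j=0}^{J-1}\min\big(J,t(q^ju)\big).$$
By the definition of $V_J$,
$$\ln V_J=2\max_\ell\big(-\ln w_J(\ell)\big)+O(J). \tag{4.13}$$
For $x=q^Ju$, the double sum in (4.2) is comparable to $\tilde S_J(u)=\sum_{j<J}\min(J-j,t(q^ju))$. Moreover, $\tilde S_J\le S_J\le\tilde S_{2J}$. Therefore $\gamma<\infty$ if and only if $\sup_{u,J}S_J(u)/J<\infty$. In particular, (3.2) is necessary.

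Conversely, suppose that $S_L(z)\le AL$ for all $L\ge1$ and $z\in Z$. Fix $u$ and $J$. Put $L_j=\lfloor\frac12\min(J,t(q^ju))\rfloor$ for $0\le j<J$, and $L_j=0$ otherwise. It suffices to show that $\sum_jL_j\le CJ$.

Let $1\le L\le L_j$. Some $z\in Z$ satisfies $\|q^ju-z\|_{\mathbb T}\le q^{-2L}$. For $0\le k<L$, we then have $\|q^{j+k}u-q^kz\|_{\mathbb T}\le q^{-L}$, and so
$$\min\big(L,t(q^{j+k}u)\big)\le1+\min\big(L,t(q^kz)\big).$$
Summing over $k$ gives
$$\sum_{j\le j'<j+L}\min(L,L_{j'})\le(A+1)L. \tag{4.14}$$
As a consequence, any $L$ consecutive integers contain at most $A+1$ indices $j$ with $L_j\ge L$. To see this, apply (4.14) at the first such index.

We go through the nonempty intervals $[j,j+L_j)$ in order of decreasing length, and we select each one that is disjoint from those already selected. Every nonempty interval $[j',j'+L_{j'})$ then meets a selected interval $[j,j+L_j)$ with $L_j\ge L_{j'}$, and we attach $j'$ to one such $j$. Fix a selected index $j$.

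- The attached indices $j'\ge j$ contribute at most $(A+1)L_j$ to $\sum L_{j'}$, by (4.14).
- The attached indices $j'<j$ with $2^k\le L_{j'}<2^{k+1}$ lie in $(j-2^{k+1},j)$, so there are at most $2(A+1)$ of them. After summation over $2^k\le L_j$, they contribute at most $8(A+1)L_j$.

The selected intervals are disjoint subsets of $[0,2J]$. Hence $\sum_jL_j\le18(A+1)J$. $\square$

**Proof of Theorem 3.3.**

*Case (i).* The definition of $\beta$ gives $\beta(qu)\ge\beta(u)+\nu(u)$. The order of $G$ at $u$ is $2(\beta(qu)-\beta(u)-\nu(u))\ge0$. So $G$ is real-analytic, and its zeros are rational. Along a cycle these orders add up to zero, so no zero of $G$ is periodic. The last assertion of Lemma 4.2 therefore applies to both $|H|^2$ and $G$.

In particular, $D_J$ and $\kappa_J$ are bounded. By Theorem 3.1 and (4.11), we have $R_n\asymp q^{-2sJ_n}$. It remains to prove that $V_J\asymp\Lambda^J$.

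For $x\in[0,1]$, we have $\mathcal L^JQ(x)=\sum_{0\le\ell<q^J}E_\ell(x)$, where
$$E_\ell(x)=Q\Big(\frac{x+\ell}{q^J}\Big)\prod_{k=1}^JG\Big(\frac{x+\ell}{q^k}\Big)=\frac{Q(x)}{|\Pi_J(x+\ell)|^2}.$$
By (4.3), $E_\ell(x)\ge c\,Q(x)\,w_J(\ell)^{-2}$. For the reverse bound, apply (4.1) to the factor $Q$ and to the $J$ factors $G$, and integrate over the base point. Lemma 4.2 gives
$$\max_{[0,1]}E_\ell\le C\exp\Big(\int_0^1\ln E_\ell\Big)\le Cw_J(\ell)^{-2}.$$
Thus $\|\mathcal L^JQ\|_\infty\asymp V_J$.

Next, let $u$ be a zero of $Q$, and let $(k,v)$ attain the maximum defining $\beta(u)$. The function
$$Q(x)\prod_{j<k}G(q^jx)=Q(q^kx)\prod_{j<k}|H(q^jx)|^{-2}$$
has order zero at $x=v$, so $\mathcal L^kQ(u)>0$. Since $Q$ has finitely many zeros, there is $k_1$ such that $\sum_{k=0}^{k_1}\mathcal L^kQ\ge c$ on $\mathbb T$. By positivity of $\mathcal L$,
$$\|\mathcal L^J\|=\|\mathcal L^J1\|_\infty\le C\sum_{k=0}^{k_1}\|\mathcal L^k\mathcal L^JQ\|_\infty\le C\|\mathcal L^JQ\|_\infty\le C\|\mathcal L^J\|.$$
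Hence $V_J\asymp\|\mathcal L^J\|$. It follows that $V_J\ge c\Lambda^J$ and $V_J^{1/J}\to\Lambda$, where $\Lambda>0$ by (4.8). Finally, (4.12) with $\kappa_J$ bounded gives $V_J\le C\Lambda^J$.

*Case (ii).* We first show that
$$\ln V_J=\rho J^2\ln q+O(J). \tag{4.15}$$
The logarithm in the sum (4.2) equals
$$\int_1^{q^k}\mathbf 1_{\{\|xq^{-k}-z\|_{\mathbb T}\le yq^{-k}\}}\,\frac{dy}y,$$
and the range $y\ge q^k/(2B)$ contributes at most $\ln(2B)$. By Lemma 4.1,
$$-\ln w_J(\ell)\le\int_1^{q^J}\mathcal N(y)\frac{dy}y+CJ\le\frac\rho2J^2\ln q+CJ.$$
In the other direction, take $x=q^Ju$ with $u$ on a cycle attaining (3.3). The double sum in (4.2) is then at least
$$\sum_{k=1}^J\nu(q^{J-k}u)\,k\ln q=\frac\rho2J^2\ln q+O(J).$$
Together with (4.13), these two bounds prove (4.15).

For a large $J$, let $\kappa$ be the integer with $J\le q^\kappa<qJ$. By (4.9),
$$R_n\le C(Jq^J)^{-2s}+n^{-1}e^{CJ}V_J. \tag{4.16}$$

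For the matching lower bound, let $A$ be an integer larger than the constant in (4.3). Let $\chi_J$ be the convolution of $\chi$ with $AJ$ copies of the uniform density on $[-\zeta/(AJ),\zeta/(AJ)]$. Here $\zeta>0$ is fixed and so small that $\chi_J$ is supported in $(a,b)$. Each derivative of $\chi_J$ is bounded uniformly in $J$, and
$$|\mathcal F(\chi_J)(t)|\le|\mathcal F(\chi)(t)|\min\Big(1,\frac{AJ}{2\pi\zeta|t|}\Big)^{AJ}\le e^{CJ}|\mathcal F(\chi)(t)|\Big(2+\frac{|t|}J\Big)^{-AJ}.$$

Take $T=q^{J+\kappa}$ and $\lambda_\ell=q^\kappa\ell$ for $q^J\le\ell<2q^J$. By (2.3) and (4.3),
$$|\Pi_{J+\kappa}(\lambda_\ell+t)|\le e^{CJ}w_J(\ell)\,(2+|t|/J)^{AJ}.$$
With (4.10), this gives $\|\mathcal F(\chi_J)\,\mathcal F(g)(\lambda_\ell+\cdot)\|_2\le e^{CJ}w_J(\ell)$. By Lemma A.2,
$$R_n\ge c\min\big((Jq^J)^{-2s},\ n^{-1}e^{-CJ}V_J\big). \tag{4.17}$$

Let $J_*=\sqrt{\ln n/(\rho\ln q)}$. For a fixed integer $d$ and $J=\lfloor J_*\rfloor+d$, (4.15) gives
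$$|\ln(V_J/n)-2\rho\, d\,J_*\ln q|\le CJ_*$$
for all large $n$, where $C$ does not depend on $d$. We use a large negative $d$ in (4.16) and a large positive $d$ in (4.17). This yields $R_n\asymp(J_*q^{J_*})^{-2s}$, which is the stated rate. Since $s<N$, one value of $d$ in (4.16) works for all $s$. $\square$

## Appendix

We prove here the two auxiliary lemmas used in Section 4. The first is a classical consequence of the Poisson–Jensen formula. The second is a version of Assouad's method; see Tsybakov (2009).

**Lemma A.1.** *Let $\Phi$ be entire, with $|\Phi(0)|=1$ and $|\Phi(z)|\le e^A$ for $|z|\le2y$. If $I$ is an interval of length $y$ containing $0$, then $y^{-1}\int_I\ln|\Phi|\ge-CA$, where $C$ is absolute.*

*Proof.* Rescale so that $y=1/2$. In the unit disc,
$$A-\ln|\Phi(x)|=U(x)+\sum_\zeta K(x,\zeta),\qquad K(x,\zeta)=\ln\Big|\frac{1-x\bar\zeta}{x-\zeta}\Big|,$$
where $U\ge0$ is harmonic and $\zeta$ runs over the zeros of $\Phi$ in the disc.

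For $|x|\le1/2$, the Harnack inequality gives $U(x)\le3U(0)$. It also gives $K(x,\zeta)\le5K(0,\zeta)$ when $|\zeta|\ge3/4$. When $|\zeta|<3/4$, the mean of $K(\cdot,\zeta)$ on $I$ is bounded, while $K(0,\zeta)\ge\ln(4/3)$. So the mean of $A-\ln|\Phi|$ on $I$ is at most $C$ times its value at $0$, which is $A$. $\square$

**Lemma A.2.** *Suppose that (K2) and (K3) hold. Let $\chi$ be a smooth probability density, compactly supported in $(a,b)$, whose derivatives of orders $0,\dots,m+N+2$ are bounded by $C_0$. Let $(\lambda_\ell)$ be an increasing finite sequence in $[T,2T]$ with $\lambda_{\ell+2}-\lambda_\ell\ge1$, and let $\varepsilon_\ell\ge\|\mathcal F(\chi)\,\mathcal F(g)(\lambda_\ell+\cdot)\|_2$. For $T\ge T_0$,*
$$R_n\ge c\min\Big(T^{-2s},\ \frac{T^{2m}}n\sum_\ell\varepsilon_\ell^{-2}\Big).$$
*The constants $c$ and $T_0$ depend on $\chi$ only through $C_0$.*

*Proof.* Let $\varphi_\ell(t)=\chi(t)\cos(2\pi\lambda_\ell t)$. Since $g$ is real, $\|\varphi_\ell\star g\|_2\le\varepsilon_\ell$.

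Consider the Gram matrix of the functions $T^{-m}\varphi_\ell^{(m)}$. For large $T$, its diagonal entries are bounded below, because $\|\chi\|_2^2\ge1/(b-a)$. By two integrations by parts, the other entries are at most $C|\lambda_\ell-\lambda_{\ell'}|^{-2}$ in modulus. We keep only the indices in one residue class modulo a large fixed integer, and we choose the class with the largest sum $\sum\varepsilon_\ell^{-2}$. This costs a constant factor. By diagonal dominance, for all real $b_\ell$,
$$\Big\|\sum_\ell b_\ell\varphi_\ell^{(m)}\Big\|_2^2\ge cT^{2m}\sum_\ell b_\ell^2. \tag{A.1}$$

Set $a_\ell=\vartheta/(\sqrt n\,\varepsilon_\ell)$, where $\vartheta\in(0,1]$ is maximal subject to
$$A^2:=\sum_\ell a_\ell^2\le c_0^2\,T^{-2s-2m}.$$
The constant $c_0$ is chosen below. Let $f_\omega=\sum_\ell\omega_\ell a_\ell\varphi_\ell$, with independent uniform signs $\omega_\ell$, and let the noise be Gaussian with variance $\sigma^2$.

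If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of the sample is at most $2C_2/\sigma^2$. By the Bretagnolle–Huber inequality, every estimator $\hat\omega$ satisfies
$$\mathbb P(\hat\omega_\ell\ne\omega_\ell)\ge c_*:=\tfrac14e^{-2C_2/\sigma^2}.$$

Let $p'=\max(p,1/s)$. By the Khintchine and Markov inequalities, there is a set $\Omega_0$ of sign vectors, of probability at least $1-c_*/2$, on which
$$\|f_\omega^{(k)}\|_{p'}\le CT^kA,\qquad 0\le k\le m+N.$$
On $\Omega_0$, we also have
$$\|f_\omega\|_\infty\le C\|f_\omega\|_{p'}^{1-1/p'}\|f_\omega'\|_{p'}^{1/p'}\le CT^{1/p'}A\le Cc_0.$$
If $c_0$ is small enough, (2.2) shows that $f_\omega\in\mathcal H$ for all $\omega\in\Omega_0$.

Given an estimator $\hat F$, let $\hat\omega$ minimize $\|\hat F-f_{\hat\omega}^{(m)}\|_2$. The triangle inequality and (A.1) give
$$\mathbb E\big(\|\hat F-f_\omega^{(m)}\|_2^2\,\mathbf 1_{\Omega_0}\big)\ge cT^{2m}\sum_\ell a_\ell^2\,\mathbb P(\hat\omega_\ell\ne\omega_\ell,\ \omega\in\Omega_0)\ge\tfrac12\,c\,c_*\,T^{2m}A^2.$$
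The result follows from the choice of $\vartheta$. $\square$
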